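# Debiased Machine Learning of Production Functions without Invertibility or Rate Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased inference on production functions assumes that productivity can be recovered from observables (invertibility) and that a machine learner recovers it faster than $n^{-1/4}$. This paper removes both assumptions. Suppose productivity follows an unknown increasing law of motion with $s\ge2$ bounded derivatives. We construct a confidence set that is valid in every finite sample and for every first stage, whether or not invertibility holds. This is possible because the size $\delta$ of the first-stage error can itself be estimated. With relevant instruments, the expected diameter is of order $n^{-1/2}+\delta^s$ for even $s$, with an additional term $n^{-1/4}\delta^{(s-1)/2}$ for odd $s$. We prove matching lower bounds. Not knowing the accuracy of the first stage is therefore free, up to constants, exactly when $s$ is even. We also give a $\sqrt n$-consistent, asymptotically normal estimator that needs only a first stage faster than $n^{-1/(2s)}$.

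**Keywords:** Production Functions; Debiased Inference; Honest Confidence Sets.

**JEL classification:** C12; C14; D24.

## 1. Introduction

The proxy variable approach of Olley and Pakes (1996), Levinsohn and Petrin (2003) and Ackerberg, Caves and Frazer (2015) has two steps. A regression of output on observables recovers productivity. The fitted values then enter the law of motion of productivity, which yields moments for the production function. Argañaraz (2025) develops orthogonal instrumental variables (OR-IVs) for general conditional moment restrictions (CMRs), so that the first step can be done by machine learning. Production functions are the leading application.

As elsewhere in debiased machine learning (Chernozhukov et al., 2018), the theory asks the first stage to converge faster than $n^{-1/4}$. A researcher who runs a random forest does not know whether it does. If demand shocks or optimization errors move the proxy, no learner converges to productivity at all. Argañaraz's simulations suggest that OR-IVs help even then, although this case lies outside the theory. They use a linear law of motion, for which the first stage cancels from the exact orthogonal moment. With a nonlinear law of motion it does not cancel.

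This paper asks what inference is possible when the law of motion is nonparametric and *nothing* is assumed about the accuracy of the first stage. Let $\delta$ be the size of the error in predicted productivity, whether it comes from the learner or from a failure of invertibility. Let $s\ge 2$ be the number of bounded derivatives of the law of motion, and define

$$
r_n(\delta)=\begin{cases}n^{-1/2}+\delta^s,& s\text{ even},\\ n^{-1/2}+\delta^s+n^{-1/4}\delta^{(s-1)/2},& s\text{ odd}.\end{cases}
$$

We obtain four results.

First, the rate condition can be checked. Even moments of the first-stage error can be estimated up to a constant factor and an additive $n^{-1/2}$, whatever the dimension or roughness of the first stage (Theorem 1).

Second, a single confidence set has finite-sample coverage for every learner and every degree of non-invertibility. With relevant instruments its expected diameter is $O(r_n(\delta))$, simultaneously for all $\delta$ (Theorem 2).

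Third, $r_n(\delta)$ cannot be improved, even if invertibility is known to hold. If a bound $\delta$ is known, the optimal diameter is $n^{-1/2}+\delta^s$ (Theorem 3). Root-$n$ inference without a rate assumption is thus possible exactly when $\delta=O(n^{-1/4})$ for $s=2,3$, when $\delta=O(n^{-1/8})$ for $s=4,5$, and so on.

Fourth, a researcher willing to assume a rate needs only one faster than $n^{-1/(2s)}$ to obtain a normal limit and feasible standard errors (Theorem 5). None of the results requires sparsity of the OR-IVs.

Section 2 discusses related work. Sections 3 and 4 present the model and the ideas. Section 5 gives the algorithm, Section 6 its properties, and Section 7 the point estimator. Section 8 concludes. All proofs are in the Supplementary Appendix.

## 2. Related Literature

The closest work on production functions is Doraszelski and Li (2025). They test and reject invertibility, and they derive an orthogonal moment. They also bound the violation of the second-step restriction by $\sup|g''|$ times the variance of the prediction error, where $g$ is the law of motion. We estimate this variance and its higher-order analogues, and turn them into optimal confidence sets. Blundell and Bond (2000) avoid invertibility by taking $g$ linear. Hu, Huang and Sasaki (2020) and Brand (2020) allow nonlinear $g$ through measurement-error methods, and Utamaru (2026) replaces the Markov assumption by three flexible inputs. We use no completeness condition and no additional proxies.

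A second strand weakens the $n^{-1/4}$ condition through higher-order corrections. It includes Mackey, Syrgkanis and Zadik (2018), Jin, Mackey and Syrgkanis (2025), Bonhomme et al. (2026) and Escanciano and Terschuur (2026); see also Evdokimov and Zeleneev (2023). Inference in these papers still requires the relevant error to vanish at some rate. The polynomial correction for additive noise used below goes back to Hausman et al. (1991), and Jin et al. use such polynomials for debiasing. We treat the first stage as a black box, as in Balakrishnan, Kennedy and Wasserman (2023).

A third strand concerns the limits of honest inference. Uniformly valid confidence sets usually cannot adapt to an unknown bias (Low, 1997; Robins and Ritov, 1997; Armstrong and Kolesár, 2018). The tests of Liu, Mukherjee and Robins (2020) can detect a large bias but cannot certify a small one. Our model escapes these limits because it contains a second measurement of productivity. We exploit it through differencing (Yatchew, 1997) and a ratio of generating functions in the manner of Kotlarski (1967). The role of parity recalls the estimation of $L_r$ norms (Lepski, Nemirovski and Spokoiny, 1999).

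**Notation.** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_p$ the $L^p$ norm of a random variable. We fix an integer $s\ge2$ and a number $B\ge1$, and put $\underline s=2\lfloor s/2\rfloor$ and $\bar s=2\lceil s/2\rceil$. Unless stated otherwise, constants $C$ depend only on $s$, $B$ and the dimensions $d,m$ below.

## 3. Production Functions at the Firm Level

We observe $n$ iid firms for two periods. Log output satisfies

$$
Y_1=F(X_1,\theta_0)+\omega+\epsilon,\qquad Y_2=F(X_2,\theta_0)+g(\omega)+u.
$$

Here $\omega$ is first-period productivity and $\epsilon$ is noise in output. The term $u$ is the productivity innovation plus second-period noise, and the inputs $X_2$ may respond to the innovation. The data are $(Y_1,Y_2,X_2,Z)$. The vector $Z$ contains $X_1$ and any other observables known in period 1, such as proxies and predetermined capital. Its dimension is unrestricted.

The parameter lies in a compact set $\Theta\subset\mathbb R^d$ of diameter at most $B$. The known function $F$ is bounded by $B$ and is $B$-Lipschitz in $\theta$.

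**Assumption 1.** (i) $\mathbb E[u\mid Z,\omega,\epsilon]=0$. (ii) $\mathbb E[\epsilon\mid Z,\omega,X_2]=0$, and $\mathbb E[\epsilon^k\mid Z,\omega,X_2]$ is nonrandom for $k\le\bar s-1$.

This is a finite system of CMRs with different conditioning sets. Given the usual timing assumption, it holds when output noise is iid over time and independent of productivity and decisions. For $s=2$ it restricts conditional means only.

**Assumption 2.** The unknown function $g$ is $s$ times continuously differentiable, with $|g(0)|\le B$, $|g^{(k)}|\le B$ for $1\le k\le s$, and $g'\ge1/B$.

**Assumption 3.** $\mathbb E[\exp\{(|\omega|+|\epsilon|+|u|)/B\}\mid Z]\le B$.

Let $\mathcal P$ be the set of data generating processes satisfying Assumptions 1–3. A process is *invertible* if $\omega$ is a function of $Z$. Members of $\mathcal P$ need not be invertible.

The first stage is any function $\hat\eta(Z)$ with $|\hat\eta|\le B$. It may be trained on a separate sample, on which we condition. Its error is

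$$
\Delta=F(X_1,\theta_0)+\omega-\hat\eta(Z),\qquad \mu_k=\mathbb E|\Delta|^k,\qquad \delta(P)=\|\Delta\|_{\bar s}.
$$

The first-stage residual is $\hat\epsilon=Y_1-\hat\eta(Z)$. For a candidate $\theta$, define

$$
V=\hat\eta(Z)-F(X_1,\theta),\qquad R=Y_1-F(X_1,\theta),\qquad U=Y_2-F(X_2,\theta),\qquad \omega_\theta=V+\Delta .
$$

The first three are observed, and $\omega_{\theta_0}=\omega$.

The researcher chooses starting instruments $f(Z)\in[-1,1]^m$. The corresponding infeasible OR-IV and moment are

$$
\kappa_\theta=f(Z)-\pi_\theta(\omega_\theta),\qquad \pi_\theta(w)=\mathbb E[f(Z)\mid\omega_\theta=w],\qquad \Gamma(\theta)=\mathbb E[\kappa_\theta U].
$$

**Assumption 4.** For every $\theta\in\Theta$: (i) $\omega_\theta$ has a density of total variation at most $B$; (ii) $\pi_\theta:\mathbb R\to[-1,1]^m$ is $B$-Lipschitz; (iii) $\|\Gamma(\theta)\|\ge\|\theta-\theta_0\|/B$.

Part (iii) says that the instruments would identify $\theta_0$ if first-period output had no noise. Assumption 4 does not involve $\hat\eta$, and it is not needed for coverage.

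## 4. Debiased Moments and Heuristics

Take $\theta=\theta_0$. The first-stage regression alone cannot separate $\Delta$ from $\epsilon$, since a rough error looks like noise. But productivity persists and noise does not:

$$
\operatorname{Cov}(U,R\mid V)=\operatorname{Cov}(g(\omega),\omega\mid V)\ge\operatorname{Var}(\Delta\mid V)/B .
$$

Also $\mathbb E[\Delta\mid V]=\mathbb E[\hat\epsilon\mid V]$. Both expressions condition on a scalar, so they yield an estimable bound on $\mathbb E\Delta^2$. Joint cumulants of $U$ and $R$ do the same for higher even moments.

To remove the bias, we use $\hat\eta$ to group firms and to build instruments. Consider firms whose $V$ lies in a bin of width $h$. For them, $g(\omega)$ is a polynomial in $\omega$ up to an error of order $h^s+|\Delta|^s$. By Assumption 1, this polynomial is the conditional mean of another polynomial in the observed $R$. An instrument orthogonal within the bin to $1,R,\dots,R^{s-1}$ therefore removes it. The function $g$ is never estimated.

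## 5. The Algorithm

For a width $h$, let $I_b=[bh,(b+1)h)$, $b\in\mathbb Z$. Let $N_b$ be the number of firms with $V\in I_b$, and let $\hat{\mathbb E}_b$ be their sample mean. Empty bins are ignored.

**Step 1 (size of the first-stage error).** Given $\theta$, use bins of width $n^{-1/4}$. Within each bin, pair the firms in the order of their indices, leaving at most one unpaired. Set $\hat a_0=1$. Summing over pairs, set for $j\ge1$

$$
\hat a_j=\frac2n\sum_{(i,i')}(R_i-R_{i'})^j,\qquad \hat c_j=\frac2n\sum_{(i,i')}(U_i-U_{i'})(R_i-R_{i'})^j .
$$

Define $\hat\chi_1,\dots,\hat\chi_{\bar s-1}$ recursively by $\hat c_j=\sum_{l=1}^j\binom jl\hat\chi_l\hat a_{j-l}$. For even $k$ with $2\le k\le\bar s$, put

$$
\hat\mu_k(\theta)=n^{-1/2}+\sum_b\frac{N_b}n(\hat{\mathbb E}_b\hat\epsilon)^k+\sum_{j=1}^{k-1}|\hat\chi_j|^{k/(j+1)},\qquad
\hat\mu(\theta)=\sqrt{\hat\mu_{\underline s}(\theta)\hat\mu_{\bar s}(\theta)} .
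$$

**Step 2 (OR-IVs).** The Appell polynomials of a random variable $\zeta$ are defined by the formal identity $\sum_kA_k^\zeta(y)z^k/k!=e^{zy}/\mathbb Ee^{z\zeta}$. Each $A_k^\zeta$ is monic, and its coefficients are polynomials in the first $k$ moments of $\zeta$. Let $\hat A_k$ be those of the empirical distribution of $\hat\epsilon$.

Given $\theta$ and $h$, put $x=V/h-b$ on bin $b$. For a component $f_l$ of $f$, let $\phi=(1,x,\dots,x^{s-1},f_l(Z))'$. Let $\hat M_b$ be the $(s+1)\times s$ matrix with columns

$$
h^{-k}\,\hat{\mathbb E}_b[\phi\,\hat A_k(R-bh)],\qquad k=0,\dots,s-1 .
$$

For any matrix $M$ of this size, with columns $M_k$, define the vector $v(M)$ by

$$
v(M)'y=\frac{\det[\bar M_0,\dots,\bar M_{s-1},y]}{\det\mathbb H},\qquad \bar M_k=\frac{M_k}{\max(1,\|M_k\|_\infty)},\qquad \mathbb H=\Big(\frac1{j+k+1}\Big)_{0\le j,k<s}.
$$

The map $v$ is bounded and Lipschitz, and $v(M)'M=0$. The $l$-th component of the estimated OR-IV $\hat\kappa$ is $v(\hat M_b)'\phi$ on bin $b$. The debiased moment is

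$$
\hat\psi_h(\theta)=\sum_b\hat\psi_{h,b}(\theta),\qquad \hat\psi_{h,b}(\theta)=\frac{N_b}n\hat{\mathbb E}_b[\hat\kappa U].
$$

**Step 3 (confidence set).** Let $\mathcal S_n$ be the set of $h>0$ with $h^s\in\{1,\tfrac12,\tfrac14,\dots\}$ and $h^s\ge n^{-1/2}$. For each such $h$, fix a maximal $h^s$-separated subset of $\Theta$, and let $[\theta]_h$ be a point of it nearest to $\theta$. For a constant $K$, set

$$
\mathcal C_n=\Big\{\theta\in\Theta:\ \|\hat\psi_h([\theta]_h)\|\le Kh^s\ \text{ for every }h\in\mathcal S_n\text{ with }\hat\mu([\theta]_h)\le h^s\Big\}.
$$

A value is thus rejected only at a scale at which the data certify that the first stage is accurate enough.

## 6. Properties of the Confidence Set

**Theorem 1.** Let $P\in\mathcal P$, $\theta\in\Theta$ and $t=\|\theta-\theta_0\|$. There is a random variable $\xi\ge1$ with $\mathbb E\xi^2\le C$ such that, for every even $k$ with $2\le k\le\bar s$,

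$$
\mu_k\le\xi\,\hat\mu_k(\theta)+Ct^k,\qquad \hat\mu_k(\theta)\le C(\delta_k^2+t\delta_k)^{k/2}+\xi n^{-1/2},
$$

where $\delta_k=\|\Delta\|_k+n^{-1/4}$.

In particular, $\hat\mu_k(\theta_0)/(\mu_k+n^{-1/2})$ is bounded away from zero and infinity in probability, uniformly over processes and learners. The next theorem is the main result.

**Theorem 2.** For each $\alpha\in(0,1)$ there are constants $K$ and $C$, depending only on $(\alpha,s,B,d,m)$, such that the following hold for every $n$ and every $\hat\eta$.

(i) $P(\theta_0\in\mathcal C_n)\ge1-\alpha$ for every $P\in\mathcal P$.

(ii) If $P\in\mathcal P$ satisfies Assumption 4, then, with $\sup\emptyset=0$,

$$
\mathbb E\sup_{\theta\in\mathcal C_n}\|\theta-\theta_0\|\le C\,r_n(\delta(P)).
$$

(iii) Suppose $\hat\mu$ is replaced in Step 3 by a constant $\delta^s$. Then (i) and (ii) hold whenever $\delta(P)\le\delta$, with $n^{-1/2}+\delta^s$ in place of $r_n(\delta(P))$.

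Letting $n\to\infty$ in (i) and (ii) shows that, under Assumption 4, the identified set has diameter at most $C\delta(P)^s$ when invertibility fails. The second construction in Appendix D shows that this order is attained.

For the lower bounds one Cobb–Douglas design suffices. Take $F(x,\theta)=x\theta$ with $x,\theta\in[-1,1]$. Let $Z=(X_1,X_2,T,S)$ with $T,S\in[0,1]$, and let $f(Z)=X_2$ and $\hat\eta(Z)=T$.

**Theorem 3.** In this design, let $\alpha\le1/4$ and let $B$ exceed a constant depending on $s$. There is $c>0$ such that the following hold for all $n$ and all $\delta\in(0,1]$.

(i) Suppose a confidence set has coverage $1-\alpha$ under every invertible $P\in\mathcal P$. Then its expected diameter is at least $c\,r_n(\delta)$ under some invertible $P\in\mathcal P$ that satisfies Assumption 4 and $\delta(P)\le\delta$.

(ii) If coverage is required only when $\delta(P)\le\delta$, the same holds with $n^{-1/2}+\delta^s$ in place of $r_n(\delta)$.

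(iii) Fix $\gamma>0$. For $\delta\le n^{-\gamma}$, both bounds hold, with $c$ depending on $\gamma$, even if $\epsilon$ is known to be standard normal and independent of $(Z,\omega,u)$.

The extra term for odd $s$ comes from a small group of badly predicted firms. This group can dominate $\mathbb E|\Delta|^s$ while hiding in the two neighboring even moments.

Finally, persistence of productivity cannot be dropped.

**Proposition 4.** In the setting of Theorem 3, delete $g'\ge1/B$ from Assumption 2. Suppose a confidence set has coverage $1-\alpha$ under every invertible process. Then, for every $n$, its expected diameter is at least $c>0$ under a process that satisfies Assumption 4 and $\delta(P)=0$.

## 7. Estimation of the Parameter of Interest

Minimize $\max_{h\in\mathcal S_n}h^{-s}\|\hat\psi_h([\theta]_h)\|$ over $\Theta$, and round the minimizer to the lattice $n^{-1/2}\mathbb Z^d$. Call the result $\tilde\theta$. Now set $h=n^{-1/(2s)}\log n$. Let $\hat\Upsilon$ have columns $\sqrt n\{\hat\psi_h(\tilde\theta+\mathbf e_j/\sqrt n)-\hat\psi_h(\tilde\theta)\}$, where $\mathbf e_j$ is the $j$-th unit vector. For a positive definite $\Lambda$, define

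$$
\hat\theta=\tilde\theta-(\hat\Upsilon'\Lambda\hat\Upsilon)^{-1}\hat\Upsilon'\Lambda\hat\psi_h(\tilde\theta),\qquad \hat\Psi=n\sum_b\hat\psi_{h,b}(\tilde\theta)\hat\psi_{h,b}(\tilde\theta)'.
$$

The population counterparts are

$$
\psi_0=\kappa_{\theta_0}\Big(u-\sum_{k=1}^{s-1}\frac{g^{(k)}(\omega)}{k!}A_k^\epsilon(\epsilon)\Big),\qquad\Psi=\mathbb E[\psi_0\psi_0'],
$$

$$
\Upsilon=\mathbb E\big[\kappa_{\theta_0}\{g'(\omega)\partial_\theta F(X_1,\theta_0)-\partial_\theta F(X_2,\theta_0)\}'\big].
$$

**Theorem 5.** Let $P\in\mathcal P$ satisfy Assumption 4. Let $\theta_0$ be interior to $\Theta$, and let $F$ be differentiable in $\theta$ at $\theta_0$. If the first stages satisfy $\|\Delta\|_{\bar s}=O(n^{-\gamma})$ for some $\gamma>1/(2s)$, then

$$
\sqrt n(\hat\theta-\theta_0)\overset d\to N\big(0,\ (\Upsilon'\Lambda\Upsilon)^{-1}\Upsilon'\Lambda\Psi\Lambda\Upsilon(\Upsilon'\Lambda\Upsilon)^{-1}\big).
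$$

Moreover, $\hat\Upsilon\overset p\to\Upsilon$ and $\hat\Psi\overset p\to\Psi$.

For $s=2$ this is the familiar $n^{-1/4}$ condition, with the first-order orthogonal moment $\kappa_{\theta_0}(u-g'(\omega)\epsilon)$.

## 8. Final Remarks

In the proxy variable model, second-period output reveals how well the first stage has recovered productivity. Invertibility and rate conditions can therefore be replaced by a measurement, and $r_n(\delta)$ is the exact order of the resulting uncertainty.

The analysis has limitations. It concerns a scalar latent state and does not cover general systems of CMRs. It excludes serially correlated output noise. For $s\ge3$ it also restricts higher conditional moments of the noise and measures the error in a norm stronger than $L^2$. The critical value $K$ depends on $s$ and $B$, and the value given by the proof is conservative. Sharp constants and numerical performance remain to be studied.

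# Supplementary Appendix

## A. Preliminaries

Write $t=\|\theta-\theta_0\|$. The model gives

$$
R=\omega_\theta+\epsilon,\qquad \hat\epsilon=\Delta+\epsilon,\qquad U=g(\omega_\theta)+\varrho+u,
$$

where $\varrho=F(X_2,\theta_0)-F(X_2,\theta)+g(\omega)-g(\omega_\theta)$. The term $\varrho$ is a function of $(Z,\omega,X_2)$, and $|\varrho|\le Ct$. Since $\mathbb E[\kappa_\theta\mid\omega_\theta]=0$ and $\mathbb E[u\mid Z,\omega]=0$, we have $\Gamma(\theta)=\mathbb E[\kappa_\theta\varrho]$.

We write $A=O_*(a)$ if $\|A\|_p\le C_pa$ for every finite $p$. By Hölder's inequality such bounds multiply.

Let $p_b=P(V\in I_b)$ and $\mathbb E_b=\mathbb E[\,\cdot\mid V\in I_b]$. Since $|V|\le2B$, at most $C/h$ bins matter. Given all bin labels, the firms are independent with laws $P(\cdot\mid V\in I_b)$. Suppose each conditional absolute moment of $\varphi$ given $Z$ is bounded by a constant, and let $w_b$ be nonrandom. The Marcinkiewicz–Zygmund inequality gives

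$$
\begin{gathered}
\sqrt{N_b}(\hat{\mathbb E}_b-\mathbb E_b)\varphi=O_*(1),\qquad \sum_b\frac{N_b}n(\hat{\mathbb E}_b-\mathbb E_b)\varphi=O_*(n^{-1/2}),\\
\sum_b\Big(\frac{N_b}n-p_b\Big)w_b=O_*\big(n^{-1/2}\max_b|w_b|\big).
\end{gathered}\tag{A.1}
$$

## B. Proof of Theorem 1

Here $h=n^{-1/4}$. Draw a bin with probabilities $p_b$, and then draw two independent firms from it. Write $\tilde{\mathbb E}$ for this expectation, and mark the second firm by a tilde. Put

$$
D=\omega_\theta-\tilde\omega_\theta,\qquad H=g(\omega_\theta)+\varrho-g(\tilde\omega_\theta)-\tilde\varrho .
$$

Let $a_j=\tilde{\mathbb E}(R-\tilde R)^j$ and $c_j=\tilde{\mathbb E}[(U-\tilde U)(R-\tilde R)^j]$, so that $c_0=0$. Define $\chi_j$ from them by the recursion of Step 1.

*The noise cancels.* By Assumption 1(i), $U-\tilde U$ may be replaced by $H$ in $c_j$. Let $\Phi(z)=\mathbb Ee^{z\epsilon}\,\mathbb Ee^{-z\epsilon}$. By Assumption 1(ii), as formal power series modulo $z^{\bar s}$,

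$$
\sum_j a_j\frac{z^j}{j!}=\Phi(z)\,\tilde{\mathbb E}e^{zD},\qquad \sum_j c_j\frac{z^j}{j!}=\Phi(z)\,\tilde{\mathbb E}[He^{zD}].
$$

The series $\sum_j\chi_jz^j/j!$ is the ratio of the second to the first. Hence

$$
\tilde{\mathbb E}[HD^j]=\sum_{l=1}^j\binom jl\chi_l\,\tilde{\mathbb E}D^{j-l},\qquad j\le\bar s-1.\tag{B.1}
$$

*Population bounds.* Let $\sigma=(\tilde{\mathbb E}D^k)^{1/k}$. Since $k$ is even and $g'\ge1/B$, we have $HD^{k-1}\ge D^k/B-Ct|D|^{k-1}$. Then (B.1) with $j=k-1$ gives

$$
\sigma^k\le C\sum_{l=1}^{k-1}|\chi_l|\sigma^{k-1-l}+Ct\sigma^{k-1}.
$$

One of the $k$ terms on the right is at least $\sigma^k/k$. Therefore $\sigma^k\le C\sum_{l<k}|\chi_l|^{k/(l+1)}+Ct^k$.

Conversely, $|H|\le B|D|+Ct$. Induction in (B.1) gives $|\chi_l|\le C(\sigma+t)\sigma^l$ for $1\le l<k$. Since $k/(l+1)\le k/2$, it follows that $|\chi_l|^{k/(l+1)}\le C(\sigma^2+t\sigma)^{k/2}$.

Let $\beta=\sum_bp_b(\mathbb E_b\Delta)^k$, and note that $\beta\le\mu_k$. We have $|D-(\Delta-\tilde\Delta)|\le h$ and $h^k\le n^{-1/2}$. Hence $\sigma\le2\delta_k$, and Jensen's inequality gives $\mu_k\le C(\sigma^k+n^{-1/2}+\beta)$. So $\mu_k^\circ=\beta+\sum_{l<k}|\chi_l|^{k/(l+1)}$ satisfies

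$$
\mu_k\le C(\mu_k^\circ+n^{-1/2}+t^k),\qquad \mu_k^\circ\le C(\delta_k^2+t\delta_k)^{k/2}.\tag{B.2}
$$

*Sampling error.* Given the labels, the pairs are independent. The weights $2\lfloor N_b/2\rfloor/n$ differ from $N_b/n$ by at most $C/(nh)$ in total. As in (A.1), $\hat a_j-a_j$ and $\hat c_j-c_j$ are therefore $O_*(n^{-1/2})$. The same holds for $\hat\chi_l-\chi_l$, because $\chi_l$ is a polynomial in these moments. It also holds for $|\hat\chi_l-\chi_l|^{k/(l+1)}$, because the exponent is at least one.

Further, $\mathbb E_b\hat\epsilon=\mathbb E_b\Delta$, and (A.1) gives

$$
\sum_b\frac{N_b}n|(\hat{\mathbb E}_b-\mathbb E_b)\hat\epsilon|^k=O_*\Big(\frac1{nh}\Big),\qquad \sum_b\frac{N_b}n(\mathbb E_b\Delta)^k=\beta+O_*(n^{-1/2}).
$$

Thus each of $\hat\mu_k$ and $\mu_k^\circ$ is at most a constant times the other, plus $O_*(n^{-1/2})$. Combining this with (B.2) and $\hat\mu_k\ge n^{-1/2}$ proves the theorem. $\blacksquare$

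## C. Proof of Theorem 2

In the next two lemmas $n^{-1/2}\le h^s\le1$, and we treat one component of $f$ at a time. Write $\delta=\delta(P)$ and $\lambda=h+\sqrt{\delta/h}$.

Let $M_b$ have columns $h^{-k}\mathbb E_b[\phi A_k^{\hat\epsilon}(R-bh)]$. Put $v_b=v(M_b)$ and $\hat v_b=v(\hat M_b)$, and let $\bar\kappa=v_b'\phi$ on bin $b$. The coefficients of $\hat A_k-A_k^{\hat\epsilon}$ are $O_*(n^{-1/2})$. By (A.1), the Lipschitz property of $v$ and the Cauchy–Schwarz inequality,

$$
\sqrt{N_b}\|\hat v_b-v_b\|=O_*(h^{1-s}),\qquad \sum_b\frac{N_b}n\|\hat v_b-v_b\|=O_*(n^{-1/2}h^{1/2-s}).\tag{C.1}
$$

**Lemma 6.** Let Assumption 4 hold and let $\delta\le h$. Then $V$ and $\omega_\theta$ lie in different bins with probability at most $C\lambda$, and $\mathbb E|\bar\kappa-\kappa_\theta|\le C\lambda$.

**Proof.** If the bins differ, then either $|\Delta|>\sqrt{\delta h}$, or $\omega_\theta$ is within $\sqrt{\delta h}$ of one of $C/h$ endpoints. Markov's inequality and the bounded density of $\omega_\theta$ give the first claim.

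Let $M_b^*$ have upper block $\mathbb H$, and last row equal to $\pi_\theta(bh)$ times its first row. Its entries lie in $[-1,1]$, so its columns are not rescaled. A row operation gives $v(M_b^*)'\phi=f-\pi_\theta(bh)$. This differs from $\kappa_\theta$ by at most $B(h+|\Delta|)$. It therefore suffices to show that $\sum_bp_b\|M_b-M_b^*\|\le C\lambda$.

By Assumption 1(ii), $\mathbb Ee^{z\hat\epsilon}=\mathbb Ee^{z\Delta}\,\mathbb Ee^{z\epsilon}$ modulo $z^{\bar s}$. Hence $\mathbb E[A_k^{\hat\epsilon}(y+\epsilon)\mid Z,\omega]=A_k^\Delta(y)$ for $k<s$. Since $R-bh=hx+\Delta+\epsilon$, the $k$-th column of $M_b$ is $\mathbb E_b[\phi A_k^{\Delta/h}(x+\Delta/h)]$. Now $\mathbb E|\Delta/h|^j\le\delta/h$ for $1\le j\le\bar s$, so

$$
\mathbb E|A_k^{\Delta/h}(x+\Delta/h)-x^k|\le C\delta/h .
$$

We may thus replace the columns by $\mathbb E_b[\phi x^k]$.

Let $\zeta_{bj}(w)=1\{w\in I_b\}(w/h-b)^j$ for $j\le2s-2$. Assumptions 4(i) and 4(ii) give, respectively,

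$$
\sum_b\Big|\mathbb E\zeta_{bj}(\omega_\theta)-\frac{\mathbb E\zeta_{b0}(\omega_\theta)}{j+1}\Big|\le Bh,\qquad \sum_b\big|\mathbb E[(f-\pi_\theta(bh))\zeta_{bj}(\omega_\theta)]\big|\le Bh .
$$

By the first claim, $\sum_b\mathbb E|\zeta_{bj}(V)-\zeta_{bj}(\omega_\theta)|\le C\lambda$. So both bounds hold with $V$ in place of $\omega_\theta$ and $C\lambda$ in place of $Bh$. That is,

$$
\sum_bp_b\Big|\mathbb E_bx^j-\frac1{j+1}\Big|\le C\lambda,\qquad \sum_bp_b\big|\mathbb E_b[(f-\pi_\theta(bh))x^j]\big|\le C\lambda .
$$

These are the required bounds on the entries. $\blacksquare$

**Lemma 7.** (a) For every $P\in\mathcal P$,

$$
\|\hat\psi_h(\theta)\|\le C(t+h^s+\mu_s)+O_*(n^{-1/2}).
$$

(b) If also Assumption 4 holds and $\delta\le h$, then

$$
\|\hat\psi_h(\theta)-\Gamma(\theta)\|\le C(h^s+t\lambda)+O_*\big(n^{-1/2}(1+th^{-s})\big).
$$

**Proof.** Let $g_b$ be the Taylor polynomial of $g$ at $bh$, of degree $s-1$. On bin $b$, put

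$$
\rho_b=(g-g_b)(\omega_\theta),\qquad Q_b=\sum_{k<s}\frac{g^{(k)}(bh)}{k!}A_k^\epsilon(R-bh).
$$

Then $|\rho_b|\le C(h^s+|\Delta|^s)$ and $\mathbb E[Q_b\mid Z,\omega]=g_b(\omega_\theta)$.

The variable $Q_b$ is a linear combination of the $\hat A_k(R-bh)$, $k<s$. Hence $\hat v_b'\hat{\mathbb E}_b[\phi Q_b]=0$. With $e_b=(\hat{\mathbb E}_b-\mathbb E_b)[\phi(U-Q_b)]$, we obtain

$$
\hat\psi_{h,b}=\frac{N_b}n\Big\{\hat v_b'\mathbb E_b[\phi\varrho]+\hat v_b'\mathbb E_b[\phi\rho_b]+v_b'e_b+(\hat v_b-v_b)'e_b\Big\}.\tag{C.2}
$$

Sum over $b$, and use (A.1) and (C.1).

- The first terms total at most $Ct$.
- The second total at most $C(h^s+\mu_s)+O_*(n^{-1/2})$.
- The third total $O_*(n^{-1/2})$.
- Each fourth term is $O_*(h^{1-s}/n)$, so their absolute values total $O_*(h^{-s}/n)=O_*(n^{-1/2})$.

This proves (a). For (b), note that $\mu_s\le h^s$, and that the first terms sum to $\mathbb E[\bar\kappa\varrho]+O_*(tn^{-1/2}h^{1/2-s})$. By Lemma 6, $|\mathbb E[\bar\kappa\varrho]-\Gamma(\theta)|\le Ct\lambda$. $\blacksquare$

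**Proof of Theorem 2(i).** At scale $h$, the point $[\theta_0]_h$ has $t\le h^s\le1$. Let $L$ be a large constant, and split the scales into two groups.

Suppose $\mu_s\le Lh^s$. Take $K=C(2+L)+L$, with $C$ from Lemma 7(a). By Markov's inequality, $\|\hat\psi_h\|>Kh^s$ has probability at most $Cn^{-1/2}/(Lh^s)$. Because $h^s$ is dyadic and at least $n^{-1/2}$, these probabilities sum to at most $C/L$.

Suppose $\mu_s>Lh^s$. By the Cauchy–Schwarz inequality, $\mu_s^2\le\mu_{\underline s}\mu_{\bar s}$, and both factors are at most $C$. For $k\in\{\underline s,\bar s\}$ this gives

$$
\mu_k\ge\mu_s^2/C\ge L^2t^k/C .
$$

For large $L$, Theorem 1 then yields $\mu_k\le2\xi\hat\mu_k$, and hence $\mu_s\le2\xi\hat\mu$. So $P(\hat\mu\le h^s)\le Ch^s/\mu_s$. These probabilities also sum to at most $C/L$.

Rejection of $\theta_0$ requires one of these events. Taking $L$ large proves (i). $\blacksquare$

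**Proof of Theorem 2(ii).** Let $r=r_n(\delta)$. We will choose $c_0\le1/(2B)$ small, and then take $L$ large.

Consider any $\theta$ with $\|\theta-\theta_0\|\ge Lr$. If there is one, then $r\le B/L$. Choose the dyadic $h^s$ with

$$
c_0\|\theta-\theta_0\|/2<h^s\le c_0\|\theta-\theta_0\|.
$$

Then $Lc_0r/2\le h^s\le Bc_0$. So $h\in\mathcal S_n$ and $\delta\le h$ once $Lc_0\ge2$. The distance $t$ from $[\theta]_h$ to $\theta_0$ lies in $[h^s/(2c_0),\,3h^s/c_0]$. For each $h$, at most $Cc_0^{-d}$ net points can arise in this way. Fix one of them.

*The moment is large.* We have $\lambda\le(Bc_0)^{1/s}+(2/(Lc_0))^{1/(2s)}$. For small $c_0$ and large $L$, Assumption 4(iii) gives

$$
\|\Gamma\|-C(h^s+t\lambda)\ge\frac t{2B}-Ch^s\ge(K+1)h^s .
$$

From now on constants may depend on $c_0$. Lemma 7(b) gives $P(\|\hat\psi_h\|\le Kh^s)\le C(r/h^s)^2$.

*The scale is certified.* Put $\bar\delta=\delta+n^{-1/4}$. If $t\le\bar\delta$, Theorem 1 gives $\hat\mu_k\le C\xi(\delta^k+n^{-1/2})$, so $\hat\mu\le C\xi r$. If $t>\bar\delta$, it gives $\hat\mu_k\le Ct\bar\delta+\xi n^{-1/2}$. In both cases

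$$
\hat\mu\le Ct\bar\delta+C\xi r .
$$

Since $r\le B/L$, we have $Ct\bar\delta\le h^s/2$ for large $L$. Thus $P(\hat\mu>h^s)\le C(r/h^s)^2$.

Now sum over the net points and over the dyadic $h^s\ge Lc_0r/2$. For all large $L$, the set $\mathcal C_n$ contains a point at distance $Lr$ or more with probability at most $C/L^2$. Integrating over $L$ proves (ii). $\blacksquare$

**Proof of Theorem 2(iii).** Every scale that is checked has $\mu_s\le\delta^s\le h^s$. The first case in the proof of (i) therefore gives coverage. In the proof of (ii), take $r=n^{-1/2}+\delta^s$. The chosen scale is then checked automatically. $\blacksquare$

## D. Proofs of the Lower Bounds

Set $X_1=0$ and $X=X_2$. Let $T$ be uniform on $[0,1]$, and let $S$ be uniform on $[0,1]$ and independent of $(X,T)$. Then $\omega=T+\Delta$.

A *specification* consists of a parameter $\theta$, a function $g$, and a law of $(X,T,\Delta)$. Put $\nu=X\theta+g(\omega)-\omega/2$. We compare two specifications, labeled 0 and 1, with the same law of $(X,T)$. Both have $|\nu|\le1/2$ and $|\Delta|\le\tau_0$, for a small constant $\tau_0\le1$.

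In specification 0, $\theta=0$ and $\Delta$ is independent of $(X,T)$ with mean zero. Also, $X$ is symmetric given $T$, and $\mathbb EX^2\ge1/8$. The density of $\omega$ then has total variation at most 2, while $\pi_\theta=0$ and $\Gamma(\theta)=-\theta\,\mathbb EX^2$. So Assumption 4 holds.

Let $\theta_1$ be the parameter in specification 1, and define

$$
d_k=\sup_{X,T}\Big\{\big|(\mathbb E_1-\mathbb E_0)[\Delta^k\mid X,T]\big|+\big|(\mathbb E_1-\mathbb E_0)[\nu\Delta^k\mid X,T]\big|\Big\}.
$$

**Lemma 8.** There is $c_*>0$ with the following property. Suppose $d_k\le c_*n^{-1/2}$ for $0\le k\le\bar s$. Suppose a confidence set has coverage $3/4$ under all invertible processes that realize either specification and satisfy Assumptions 1 and 3. Then its expected diameter is at least $|\theta_1|/4$ under one such process realizing specification 0. If $d_k\le c_*n^{-1/2}$ for all $k$, the same holds with $\epsilon$ restricted to be standard normal and independent of $(Z,\omega,u)$.

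**Proof.** At first, draw $\Delta$ independently of $S$ given $(X,T)$.

*Discrete noise.* Take distinct $y_1,\dots,y_{\bar s}\in[-1,1]$ with sum zero, and let $\ell_j$ be their Lagrange polynomials. Given $(Z,\omega)$, let $Y_1=T+y_j$ with probability $\bar s^{-1}\sum_i\ell_j(y_i+\Delta)$. These numbers sum to one, and they exceed $1/(2\bar s)$ when $\tau_0$ is small. By interpolation, $\epsilon=Y_1-\omega$ has the constant conditional moments $\bar s^{-1}\sum_iy_i^k$ for $k<\bar s$.

Conditionally independently, let $Y_2=\pm4$ with mean $\omega/2+\nu$. Assumptions 1 and 3 hold. Given $Z$, the cell probabilities of $(Y_1-T,Y_2)$ are bounded below. They are linear in the moments that enter $d_0,\dots,d_{\bar s}$. The $\chi^2$ divergence for one firm is therefore at most $C\max_{k\le\bar s}d_k^2$.

*Normal noise.* Let $Y_2=\omega/2+\varsigma+u'$, where $\varsigma=\pm1$ has conditional mean $\nu$. Let $\epsilon$ and $u'$ be standard normal, independent of each other and of $(Z,\omega,\varsigma)$. Revealing $\varsigma$ can only increase the divergence. Given $Z$, the law of $(Y_1-T,\ Y_2-\varsigma-T/2,\ \varsigma)$ has density

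$$
L_j=\mathbb E_j\big[(1+\varsigma\nu)\,e^{a\Delta z-a^2\Delta^2/2}\mid Z\big],\qquad a^2=5/4,
$$

relative to two standard normals and a fair sign. Here $z$ is the coordinate along $(1,1/2)/a$, and the expectation is over $\Delta$. Jensen's inequality gives $L_0\ge\frac12e^{-a^2/2}$. By the Hermite expansion of the exponential, $L_1-L_0$ has squared $L^2$ norm at most $\sum_ka^{2k}d_k^2/k!$. The divergence is thus at most $C\sup_kd_k^2$.

In either case, for small $c_*$, the laws of the two samples are within $1/8$ in total variation.

*Invertibility.* Fix an integer $N$ and a vector $\upsilon\in[0,1)^N$. Generate $\Delta$ by evaluating its conditional quantile function at the fractional part of $NS+\upsilon_{\lfloor NS\rfloor}$. For every $\upsilon$, the process is invertible and the law of $(X,T,\omega,Y_1,Y_2)$ is unchanged.

Now draw $\upsilon$ uniformly. Unless two firms share a value of $\lfloor NS\rfloor$, the sample has the law considered above. For large $N$, the two mixtures are therefore within $1/4$ in total variation. Under mixture 0, the confidence set contains both $0$ and $\theta_1$ with probability at least $1/4$. The same is then true for some $\upsilon$. $\blacksquare$

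**Proof of Theorem 3.** We apply Lemma 8 to three pairs. Below, $c$ is a small constant and $\tau\le c$. Since $s\ge2$, each $g$ below satisfies Assumption 2.

*The term $n^{-1/2}$.* Let $X$ be a fair sign independent of $T$. Take $\Delta=0$ and $g(w)=w/2$ in both specifications, and $\theta_1=c_*n^{-1/2}$.

*The term $\delta^s$.* Keep the same $X$, and let $\tau=c\delta$. For an integer $J\ge\bar s$, let $\varphi$ be the density of a sum of $J+1$ independent uniforms on $[-\frac12,\frac12]$. Its Fourier transform has zeros of order $J+1$ at $\pm2\pi$ and $\pm4\pi$. With $G(y)=\cos2\pi y$, it follows that for all $a$ and all $k\le J$,

$$
\int y^kG(a+y)\varphi(y)\,dy=0,\qquad \int y^kG(a+y)^2\varphi(y)\,dy=\frac12\int y^k\varphi(y)\,dy .
$$

In specification 0, let $g(w)=w/2$ and let $\Delta/\tau$ have density $\varphi$. In specification 1, let

$$
g(w)=w/2+\tau^sG(w/\tau),\qquad \theta_1=-\tau^s/2,
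$$

and let $\Delta/\tau$ have conditional density $\varphi(y)\{1+XG(T/\tau+y)\}$.

The two identities give $d_k=0$ for $k\le J$. With discrete noise, and before invertibility is imposed, the two specifications are thus observationally equivalent. For $k>J$ we have $d_k\le3((J+1)\tau)^{J+1}$. If $\delta\le n^{-\gamma}$ and $J\ge1/(2\gamma)$, this is at most $c_*n^{-1/2}$ for small $c$.

In these two pairs, both specifications have $|\Delta|\le\delta$. This proves (ii), and (i) for even $s$, together with their versions in (iii).

*The term $n^{-1/4}\delta^{(s-1)/2}$, for odd $s$.* We may assume $\delta^{s+1}\le n^{-1/2}\le\delta^{s-1}$, since otherwise one of the previous terms is larger. For a small constant $c_1$, set

$$
\tau=cn^{-1/4}\delta^{-(s-1)/2}\in[c\delta,c],\qquad \delta_0=c\delta/8,\qquad p=c_1(\delta_0/\tau)^{s-1}.
$$

Let $G$ now be a nonzero smooth function of period one that vanishes outside $[\frac14,\frac38]+\mathbb Z$. Require $|G|\le1$ and $\int_0^1y^kG(y)\,dy=0$ for $k\le s$. A multiple of the $(s+1)$-th derivative of a periodic bump will do. Both specifications use $g(w)=w/2+\tau^sG(w/\tau)$.

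Let $\mathcal T$ be the event that $T/\tau$ is within $1/8$ of an integer. Its probability is at least $1/8$. Let $X$ be a fair sign on $\mathcal T$ and zero elsewhere.

In specification 0, $\Delta$ is uniform on $[-\delta_0,\delta_0]$. Specification 1 has $\theta_1=-p\tau^s\int_0^1G^2$, and it uses the same uniform law off $\mathcal T$. On $\mathcal T$, it gives $\Delta$ the density

$$
\frac{1-q(y/\delta_0)}{2\delta_0}1\{|y|\le\delta_0\}+\frac p\tau\Big\{1+XG\Big(\frac{T+y}\tau\Big)\Big\}1\{|y|\le\tau/2\}.
$$

Here $q$ is the polynomial of degree at most $s$ determined by

$$
\frac12\int_{-1}^1y^kq(y)\,dy=p\Big(\frac\tau{\delta_0}\Big)^k\int_{-1/2}^{1/2}y^k\,dy,\qquad 0\le k\le s.
$$

The right side is at most $c_1$ for $k<s$. It vanishes for $k=s$, because $s$ is odd. Hence $|q|\le1$ on $[-1,1]$ when $c_1$ is small.

Off $\mathcal T$ the two specifications agree. On $\mathcal T$, the window $|y|\le\tau/2$ contains exactly one complete bump of $G$, and $G$ vanishes on the window $|y|\le\delta_0$. Consequently:

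- the density integrates to one, and the moments of $\Delta$ agree up to order $s$;
- the higher moments differ by at most $\delta_0^{s+1}+2p\tau^{s+1}$;
- $\nu=0$ in specification 0;
- in specification 1, $\mathbb E_1[\nu\mid X,T]=0$ and $|\mathbb E_1[\nu\Delta^k\mid X,T]|\le3p\tau^{s+1}$ for $k\ge1$.

Both $\delta_0^{s+1}$ and $p\tau^{s+1}=c_1\delta_0^{s-1}\tau^2$ are at most $c^2n^{-1/2}$. So Lemma 8 applies with either kind of noise. Finally, $|\theta_1|$ is a constant multiple of $\delta_0^{s-1}\tau$, and hence of $n^{-1/4}\delta^{(s-1)/2}$. $\blacksquare$

**Proof of Proposition 4.** Take specification 1 of the second pair, with $\tau$ a small constant. Delete $w/2$ from $g$. Use the discrete noise of Lemma 8, now with $Y_2$ having conditional mean $X\theta_1+g(\omega)$.

By the two identities for $\varphi$, the variables $Z$, $Y_1-T$ and $Y_2$ are independent, and the last two have mean zero. The same law arises from $\theta=0$, $g=0$, $\omega=T$ and $\epsilon=Y_1-T$. That process is invertible, has $\delta(P)=0$ and satisfies Assumption 4. The last step of Lemma 8 makes the alternative invertible and gives the bound $|\theta_1|/4$. $\blacksquare$

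## E. Proof of Theorem 5

*The Jacobian.* The function $\pi_\theta(\omega_\theta)$ is the best predictor of $f$ given $\omega_\theta$. Together with the Lipschitz bounds, this gives

$$
\mathbb E\|f-\pi_\theta(\omega)\|^2\le\mathbb E\|f-\pi_{\theta_0}(\omega)\|^2+Ct .
$$

Hence $\mathbb E\|\pi_\theta(\omega)-\pi_{\theta_0}(\omega)\|^2\le Ct$, and $\kappa_\theta\to\kappa_{\theta_0}$ in $L^2$ as $t\to0$. By dominated convergence, $\Gamma(\theta)=\Upsilon(\theta-\theta_0)+o(t)$. Assumption 4(iii) implies that $\Upsilon$ has full column rank.

*Expansion.* Take a nonrandom sequence $\theta=\theta_0+O(n^{-1/2})$. We have $h^s=n^{-1/2}(\log n)^s$, while $h$ and $\lambda$ are bounded by a negative power of $n$. Consider the four terms of (C.2).

Each first term is $O(tN_b/n)$. By the proof of Lemma 7, they sum to $\Upsilon(\theta-\theta_0)+o_p(n^{-1/2})$.

For the second terms, let $\rho_b^*=(g-g_b)(\omega_\theta)1\{\omega_\theta\in I_b\}$. These variables are bounded by $Ch^s$, at most one of them is nonzero, and $\mathbb E[\kappa_\theta\rho_b^*]=0$. By Lemma 6,

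$$
\sum_b\mathbb E\big|1\{V\in I_b\}\rho_b-\rho_b^*\big|\le C(h^s\lambda+\delta^s),\qquad \sum_b|\mathbb E[\bar\kappa\rho_b^*]|\le Ch^s\lambda .
$$

Thus $\sum_bp_b|v_b'\mathbb E_b[\phi\rho_b]|\le C(h^s\lambda+\delta^s)$. By (C.1) and the boundedness of $v$, replacing $v_b$ with $\hat v_b$ costs at most $C(h^{s+1/2}+\delta^s)$ in expectation. So the absolute values of the second terms total $o_p(n^{-1/2})$.

The third term is $(N_b/n)(\hat{\mathbb E}_b-\mathbb E_b)[\bar\kappa(U-Q_b)]$. The identity $A_k^\epsilon(y+\epsilon)=\sum_j\binom kjy^{k-j}A_j^\epsilon(\epsilon)$ gives

$$
U-Q_b=u+\varrho+\rho_b-\sum_{k=1}^{s-1}\frac{g_b^{(k)}(\omega_\theta)}{k!}A_k^\epsilon(\epsilon).
$$

By Lemma 6, $\bar\kappa(U-Q_b)\to\psi_0$ in probability. All moments are bounded, so the convergence also holds in $L^2$. Moreover $\mathbb E[\psi_0\mid Z]=0$. The third terms therefore equal $(N_b/n)\hat{\mathbb E}_b\psi_0$ up to errors that are centered and independent given the labels, with total variance $o(1/n)$.

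The absolute values of the fourth terms total $O_*(h^{-s}/n)=o_p(n^{-1/2})$.

Altogether,

$$
\hat\psi_h(\theta)=\frac1n\sum_i\psi_{0i}+\Upsilon(\theta-\theta_0)+o_p(n^{-1/2}).\tag{E.1}
$$

*The variance.* Lemma 6 gives $\max_bp_b\le C\lambda$, so $\sum_b(N_b/n)^2\overset p\to0$. The bounds above then give

$$
\sum_b\Big\|\hat\psi_{h,b}-\frac{N_b}n\hat{\mathbb E}_b\psi_0\Big\|^2=o_p(1/n).
$$

Up to $o_p(1)$, the matrix $n\sum_b\hat\psi_{h,b}\hat\psi_{h,b}'$ therefore equals $n^{-1}\sum_i\psi_{0i}\psi_{0i}'$ plus the cross products within bins. The cross products have mean zero and second moment at most $C\sum_bp_b^2\to0$. Hence the matrix converges in probability to $\Psi$.

*Conclusion.* Apply Theorem 2(iii) with the bound $n^{-1/(2s)}$, so that all scales are checked. Whenever the resulting set contains $\theta_0$, it contains the minimizer that defines $\tilde\theta$. Since $\alpha$ is arbitrary, $\tilde\theta$ is $\sqrt n$-consistent.

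A ball of radius $O(n^{-1/2})$ contains boundedly many lattice points. So (E.1) and the variance limit also hold at $\tilde\theta$ and at $\tilde\theta+\mathbf e_j/\sqrt n$; this is Le Cam's discretization argument. It follows that $\hat\Upsilon\overset p\to\Upsilon$, that $\hat\Psi\overset p\to\Psi$, and that

$$
\sqrt n(\hat\theta-\theta_0)=-(\Upsilon'\Lambda\Upsilon)^{-1}\Upsilon'\Lambda\,\frac1{\sqrt n}\sum_i\psi_{0i}+o_p(1).
$$

The central limit theorem completes the proof. $\blacksquare$
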